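# On the limits of indexwise-regulated asynchronous iterations for infinite Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lubachevsky and Mitra proved that asynchronous iterations compute the Perron vector of a finite irreducible matrix of unit spectral radius. Pott (Linear Algebra Appl. 283 (1998) 1–33) asked whether indexwise-regulated sequences carry such results over to countably many unknowns. We determine how far this is possible. Let $T$ be an irreducible stochastic matrix with stationary distribution $\pi$ and a positive diagonal entry, whose component reads its own value without delay. Require component $k$ to be updated in any $c_k$ consecutive steps, where $\sum_k 1/c_k\le 1/2$. Then all such iterations with bounded delays and bounded initial vectors converge componentwise if and only if $\sum_k\pi_kc_k<\infty$. Bounds $c_k$ of this kind exist if and only if $\sum_k\sqrt{\pi_k}<\infty$. For reversible $T$ the criterion holds for all bounds that some sequence can meet, and if $\sum_k\sqrt{\pi_k}=\infty$, every stationary random indexwise-regulated sequence fails almost surely when run without delays. An example shows that normalizing the iterates need not restore convergence.

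*Keywords:* Asynchronous iterations; Indexwise-regulated sequences; Singular linear systems; Countable Markov chains

## 1. Introduction

Refs. [9,11] treat the asynchronous iteration

$$
x_i(j+1):=\begin{cases}\displaystyle\sum_{l\in\mathbb K}t_{il}\,x_l(s^l(j))&\text{if } i=p_j,\\[2mm] x_i(j)&\text{otherwise,}\end{cases}\qquad j=0,1,\ldots,\tag{1}
$$

for a finite index set $\mathbb K$ and a nonnegative matrix $T=(t_{il})$ of unit spectral radius. Step $j$ overwrites component $p_j$, using values read at times $0\le s^l(j)\le j$. An irreducible $T$ can be scaled to be stochastic. The theorem of Lubachevsky and Mitra [9] then gives convergence to a multiple of $e=(1,1,\ldots)^{\mathsf T}$. It needs bounded delays, bounded gaps between the updates of each component, and an index $o$ with

$$
t_{oo}>0,\qquad s^o(j)=j\ \text{ whenever } p_j=o.\tag{2}
$$

Infinitely many components cannot share one bound on their gaps. Pott [11, Definition 2.2] allows each index $k$ its own bound $c_k$ and calls the resulting sequences *indexwise-regulated*. At the end of his paper he asks about infinite Markov chains, and whether these sequences extend the theory to countable dimension.

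The answer depends on the matrix. In finite dimension the sizes of the $c_k$ are irrelevant to convergence. In countable dimension two requirements compete,

$$
\sum_k\frac1{c_k}\le1\qquad\text{and}\qquad\sum_k\pi_kc_k<\infty,
$$

where $\pi$ is the stationary distribution of $T$. The first is needed for a sequence to exist, and the second turns out to be the criterion for convergence. They are compatible exactly when $\sum_k\sqrt{\pi_k}<\infty$.

Section 2 fixes the class of iterations. In Section 3 we prove that $\sum\pi_kc_k<\infty$ is sufficient. Section 4 contains the main result: for every matrix and all bounds with $\sum1/c_k\le1/2$, this condition is also necessary. The counterexamples use no delays. Their iterates approach zero along a subsequence from every finitely supported initial vector, and oscillate between $0$ and $e$ from a suitable vector of zeros and ones.

In Section 5 we prove an estimate for reversible matrices that holds for every order of the updates. It removes the restriction $\sum1/c_k\le1/2$. It also shows that for a matrix of rank one, which a single synchronous step solves, there may be no attainable bounds $c_k$ that guarantee convergence. Section 6 transfers the results to singular systems and stationary distributions, and shows that the failure can survive normalization.

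We mention some related work. The finite theory is also developed in Ref. [3, Chapter 7]. The convergence theorem of Ref. [11] admits infinite pools of operators, but it requires all values read to have bounded age, which fails here in general. The closest work in infinite dimension known to us is that of Elboim, Peres and Peretz [4]. They attach a Poisson clock of rate one to every vertex of an infinite graph of bounded degree, prove convergence for bounded i.i.d. initial values, and give examples of nonconvergence. There the components do not compete for the steps of one sequence. Lepsveridze and Mossel [8] obtain a sharp threshold for scalar nonstationary averaging under pointwise bounds on the weights.

Several of our tools are known.

- Tracing an iterate backwards along a Markov chain is used in Ref. [4].
- The condition $\sum\pi_kc_k<\infty$ is familiar as positive recurrence of a semi-Markov process with mean holding times $c_k$. Section 3 is a renewal argument in the tradition of Ref. [5]; for time-inhomogeneous regeneration see Ref. [13].
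- Scheduling by powers of two comes from the pinwheel problem [7].
- Frequencies proportional to $\sqrt{\pi_k}$ are the square-root rule for broadcast cycles [1].
- The decrease of the Dirichlet energy under relaxation is classical; see Refs. [2,4] for recent uses. Bounds valid for every order of local averaging moves appear, for a different problem, in Ref. [6].

## 2. A class of asynchronous iterations in countable dimension

Unless stated otherwise, $\mathbb K$ is countably infinite and $T$ is an irreducible stochastic matrix on $\mathbb K$ with a stationary distribution $\pi$. We fix an index $o$ with $t_{oo}>0$. Initial vectors are bounded, $e^k$ is the $k$th unit vector, and convergence of vectors is componentwise. For standard facts on Markov chains we refer to Ref. [10].

We allow *idle steps* $p_j=*$, which change nothing. Iteration (1) is called *sequential* if $s^l(j)=j$ for all $l,j$. In that case

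$$
x(j)=\Phi(j,r)x(r),\qquad \Phi(j,r):=M_{p_{j-1}}\cdots M_{p_r}\quad(r\le j).
$$

Here $M_*=I$, and $M_k$ is the identity matrix with its $k$th row replaced by that of $T$. We use this notation also for two-sided sequences $(p_j)_{j\in\mathbb Z}$.

**Definition 2.1.** Let $c=(c_k)_{k\in\mathbb K}$ be a family of positive integers.

(i) A sequence $\mathcal P=(p_j)$ is *$c$-regulated* if, for each $k$, any $c_k$ consecutive terms include $k$. It is *indexwise-regulated* if it is $c$-regulated for some $c$.

(ii) $c$ is *feasible* if a $c$-regulated sequence exists.

(iii) A feasible $c$ is *safe* for $T$ if the following holds for every $c$-regulated sequence and all bounded delays $j-s^l(j)$ satisfying Eq. (2): for every bounded $x(0)$, iteration (1) converges to a vector $\lambda e$, and $\lambda>0$ if $x(0)\ge0$ and $x_o(0)>0$.

(iv) $\mathcal P$ *collapses* if $\Phi(j_m,0)\to0$ entrywise for some $j_1<j_2<\cdots$.

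The first $N$ terms of a $c$-regulated sequence contain $k$ at least $\lfloor N/c_k\rfloor$ times. Hence every feasible $c$ satisfies $\sum1/c_k\le1$. Deleting the idle steps of a $c$-regulated sequence leaves it $c$-regulated and only removes repetitions from the sequential iteration. So our counterexamples do not depend on idle steps.

**Lemma 2.1.** *If $\mathcal P$ collapses, the sequential iteration has the following properties.*

(i) *$x(j_m)\to0$ for every finitely supported $x(0)$.*

(ii) *For some $x(0)\in\{0,1\}^{\mathbb K}$, one subsequence of the iterates tends to $0$ and another tends to $e$.*

**Proof.** Part (i) is immediate. For (ii) we use Schur's gliding hump argument [12]. There are finite sets $\{o\}=F_0\subset F_1\subset\cdots$ with union $\mathbb K$, and times $n_1<n_2<\cdots$, such that

$$
\sum_{l\in F_m\setminus F_{m-1}}\Phi(n_m,0)_{il}>1-\frac1m\qquad\forall i\in F_{m-1}.
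$$

Indeed, first choose $n_m$ so that these finitely many rows have mass less than $1/(2m)$ on $F_{m-1}$. Then choose $F_m$ so that they have mass less than $1/(2m)$ outside $F_m$. Let $x(0)$ be the indicator of the union of the sets $F_m\setminus F_{m-1}$ with $m\ge2$ even. $\square$

**Lemma 2.2** (cf. Ref. [7]). *Let $(q_k)$ be a finite or countable family of powers of two with $\sum1/q_k\le1$. Then there are pairwise disjoint residue classes $r_k+q_k\mathbb Z$ with $0\le r_k<q_k$. In particular, $c$ is feasible if $\sum1/c_k\le1/2$.*

**Proof.** Number the family so that $q_1\le q_2\le\cdots$. The first $n-1$ classes are unions of classes modulo $q_n$, and occupy $q_n\sum_{m<n}1/q_m<q_n$ of them. One is therefore free. For the last assertion, round each $c_k$ down to a power of two. $\square$

We next define the *backward path* from $(i,j)$. Let $X_0=i,X_1,\ldots$ be the Markov chain with matrix $T$, and write $\mathbb P_i$, $\mathbb E_i$ for its law and expectation. Put $\tau_0:=j$ and

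$$
u_n:=\max\{u<\tau_n\mid p_u=X_n\},\qquad \tau_{n+1}:=s^{X_{n+1}}(u_n).
$$

The path stops at the first index $\nu$ for which $u_\nu$ does not exist. Since $\tau_n$ decreases strictly, $\nu\le j$.

For $n<\nu$, Eq. (1) gives $x_{X_n}(\tau_n)=\sum_lt_{X_nl}x_l(s^l(u_n))$. Thus $x_{X_n}(\tau_n)$, stopped at $\nu$, is a bounded martingale with final value $x_{X_\nu}(0)$. With $\sigma:=\min\{n\ge1\mid X_n=o\}$, optional stopping yields

$$
x_i(j)=\mathbb E_i[x_o(\tau_\sigma);\ \sigma\le\nu]+\mathbb E_i[x_{X_\nu}(0);\ \nu<\sigma].\tag{3}
$$

For a two-sided $c$-regulated sequence without delays, the path from $(i,0)$ never stops, and $1\le\tau_n-\tau_{n+1}\le c_{X_n}$. Put $Y_r:=X_n$ for $\tau_{n+1}<r\le\tau_n$. From time $r$ to time $r-1$, the process $Y$ makes a step of the chain if $Y_r=p_{r-1}$ and otherwise stays put. Hence $\mathbb P_i(Y_r=l)=\Phi(0,r)_{il}$, and

$$
\sum_{n=1}^N\Phi(0,-n)_{il}\le c_l\,\mathbb E_i\,\#\{n\ge0\mid \tau_n\ge-N,\ X_n=l\}.\tag{4}
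$$

## 3. A convergence theorem

After scaling, the finite result reads as follows (see Ref. [9] and Ref. [11, Theorems 5.1 and 5.3]).

**Theorem 3.1.** *If $\mathbb K$ is finite, every feasible $c$ is safe.*

The next theorem extends it. Its condition on the delays holds in particular when they are bounded.

**Theorem 3.2.** *Let $\mathcal P$ be $c$-regulated and let Eq. (2) hold. Suppose that $j-s^l(j)\le d_{il}$ whenever $p_j=i$, where $d_{il}\in\mathbb N_0$ and*

$$
\sum_k\pi_kc_k<\infty,\qquad\sum_{i,l}\pi_it_{il}d_{il}<\infty.
$$

*Then for every bounded $x(0)$, iteration (1) converges to a vector $\lambda e$. Moreover, there is a $\delta>0$, depending only on $T,o,c,d$, such that $x(0)\ge0$ implies $x_o(j)\ge\delta x_o(0)$ for all $j$.*

**Proof.** The iteration is linear and fixes $e$, so we may assume $0\le x(0)\le e$. All iterates then satisfy the same bounds.

**I.** *A scalar recursion.* Put

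$$
D:=\sum_{n<\sigma}(c_{X_n}+d_{X_nX_{n+1}}).
$$

By recurrence, $D$ is almost surely finite under every $\mathbb P_i$. An excursion from $o$ visits $k$ on average $\pi_k/\pi_o$ times, so $\mathbb E_oD<\infty$.

If $\tau_n\ge c_{X_n}$, then $u_n$ exists and $\tau_{n+1}\ge\tau_n-c_{X_n}-d_{X_nX_{n+1}}$. Therefore the path from $(i,j)$ satisfies

$$
D\le j\quad\Longrightarrow\quad\sigma\le\nu\ \text{ and }\ \tau_\sigma\ge j-D.\tag{5}
$$

Let $v_0:=0$, let $v_1<v_2<\cdots$ be the times $j$ with $p_{j-1}=o$, and put $y_m:=x_o(v_m)$. Then $x_o(j)=y_m$ for $v_m\le j<v_{m+1}$. For $m\ge1$, Eq. (3) applied to the path from $(o,v_m)$ gives

$$
y_m\ge\sum_{r=0}^{m-1}a_{mr}y_r,\qquad a_{mr}:=\mathbb P_o(\sigma\le\nu,\ v_r\le\tau_\sigma<v_{r+1}).\tag{6}
$$

By Eq. (2), $a_{m,m-1}\ge t_{oo}$. If $D\le h\le m$, then Eq. (5) applies and gives $\tau_\sigma\ge v_m-h\ge v_{m-h}$. Hence, for $1\le h\le m$,

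$$
1-\gamma_h\le\sum_{r=m-h}^{m-1}a_{mr}\le1,\qquad\gamma_h:=\min\{1-t_{oo},\ \mathbb P_o(D>h)\}.\tag{7}
$$

Since $\gamma_h<1$ and $\sum_h\gamma_h\le\mathbb E_oD$, the product $\delta:=\prod_{h\ge1}(1-\gamma_h)$ is positive. Eqs. (6) and (7) give $y_m\ge(1-\gamma_m)\min_{r<m}y_r$. By induction $y_m\ge\delta y_0$, which is the last assertion.

**II.** *Convergence of $y_m$.* Let $\lambda:=\liminf y_m$ and $\varepsilon>0$. Choose $R$ so that $z_m:=y_m-\lambda+\varepsilon\ge0$ for $m\ge R$. Because $\lambda-\varepsilon\le1$, Eqs. (6) and (7) imply

$$
z_m\ge\sum_{r=R}^{m-1}a_{mr}z_r-\gamma_{m-R}\qquad(m>R).
$$

Fix $n\ge R$ and put $b_h:=\min\{z_n,\ldots,z_{n+h}\}$. Then $b_h\ge(1-\gamma_h)b_{h-1}-\gamma_{n+h-R}$ for $h\ge1$. Since $\liminf z_m=\varepsilon$, it follows that

$$
\varepsilon\ge\inf_{m\ge n}z_m\ge\delta z_n-\sum_{h>n-R}\gamma_h.
$$

Taking the limit superior in $n$ gives $\delta(\limsup y_n-\lambda)\le\varepsilon$. As $\varepsilon$ was arbitrary, $y_n\to\lambda$.

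**III.** *The other components.* By Eqs. (3) and (5),

$$
|x_i(j)-\lambda|\le\mathbb P_i(D>j/2)+\sup_{r\ge j/2}|x_o(r)-\lambda|\longrightarrow0.\qquad\square
$$

**Remark 3.1.** A shifted $c$-regulated sequence is again $c$-regulated. So if $\sum\pi_kc_k<\infty$, every $c$-regulated sequence satisfies

$$
\inf_{0\le r\le j}\Phi(j,r)_{oo}>0.\tag{8}
$$

## 4. Divergence theorems

We now show that the condition on $c$ in Theorem 3.2 cannot be weakened, whatever the matrix. The sequences are constructed at random. A random two-sided sequence is *stationary* if its law is invariant under the shift.

**Lemma 4.1.** *Let $(p_j)_{j\in\mathbb Z}$ be stationary, and suppose that*

$$
\lim_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\,\Phi(0,-n)_{il}=0\qquad\forall i,l\in\mathbb K.\tag{9}
$$

*Then $(p_j)_{j\ge0}$ collapses almost surely.*

**Proof.** Choose weights $\omega_{il}>0$ with sum one and put $Z_n:=\sum_{i,l}\omega_{il}\Phi(n,0)_{il}$. The matrices $\Phi(n,0)$ and $\Phi(0,-n)$ have the same law. By Eq. (9) and dominated convergence, the Cesàro means of $\mathbb EZ_n$ tend to zero, so $\liminf\mathbb EZ_n=0$. Fatou's lemma gives $\liminf Z_n=0$ almost surely. $\square$

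**Theorem 4.1.** *If $\sum_k1/c_k\le1/2$ and $\sum_k\pi_kc_k=\infty$, then some $c$-regulated sequence collapses.*

**Proof.** There are three steps.

**I.** *The sequence.* Let $Q_k$ be the largest power of two not exceeding $c_k$. Then $Q_k>c_k/2$, so $\sum1/Q_k<1$ and $Q_k\ge2$. Hence there is a finite set $F_0$ such that the numbers

$$
q_k:=Q_k\quad(k\in F_0),\qquad q_k:=Q_k/2\quad(k\notin F_0)
$$

satisfy $\sum1/q_k\le1$. Note that $q_k>c_k/4$.

Take the classes of Lemma 2.2 and a Haar-distributed 2-adic integer $\theta$. This amounts to a consistent choice of uniform residues modulo $2,4,8,\ldots$. Put

$$
C_k:=r_k+(\theta\bmod q_k)+q_k\mathbb Z.
$$

These classes are disjoint, and their joint law is shift invariant.

Given the classes, we mark their points as *used* or *skipped*, independently for different $k$. For $k\in F_0$ all points are used. For $k\notin F_0$ the marks, read in order of decreasing time, form a stationary Markov chain with the following transitions:

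- after a used point, the next point is skipped with probability $1/2$;
- after a skipped point, the next point is used.

Put $p_j:=k$ if $j$ is a used point of $C_k$, and $p_j:=*$ if there is no such $k$. This sequence is stationary. It is $c$-regulated, because consecutive used points of $C_k$ are at most $Q_k$ apart.

For $k\notin F_0$, a given point of $C_k$ is skipped with probability $1/3$. The probability $\alpha_m$ of a skip $m$ places after a used point satisfies $\alpha_1=1/2$ and $\alpha_{m+1}=(1-\alpha_m)/2$. Thus $\alpha_m\in[1/4,1/2]$ for all $m\ge1$.

**II.** *Waiting times.* Run the backward path from $(i,0)$ without delays, with the chain $X$ independent of the sequence. Let $\mathcal F_n$ be generated by $\theta$ and by $X_m,\tau_m$ for $m\le n$. We claim that, for $k\notin F_0$,

$$
\mathbb P(\tau_n-\tau_{n+1}>q_k\mid\mathcal F_n)\ge\tfrac14\qquad\text{on }\{X_n=k\}.\tag{10}
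$$

Fix $\theta$ and possible values of $(X_m,\tau_m)_{m\le n}$ with $X_n=k$. The event that these values occur is the intersection of an event for $X$ with separate events for the marks of each class. By independence, only the event for $C_k$ affects the conditional law of the marks of $C_k$.

If $k$ is not among $X_0,\ldots,X_{n-1}$, that event imposes no restriction. Otherwise, let $m<n$ be the last index with $X_m=k$. The event then involves only points $\ge\tau_{m+1}$, and it requires $\tau_{m+1}$ to be used. Moreover, $\tau_{m+1}\ge\tau_n$.

In both cases, by step I and the Markov property of the marks, the last point of $C_k$ strictly before $\tau_n$ is skipped with conditional probability at least $1/4$. If it is skipped, then $\tau_n-\tau_{n+1}>q_k$. This proves Eq. (10).

**III.** *The path makes $o(N)$ steps in time $N$.* Let $F\subset\mathbb K\setminus F_0$ be finite and put

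$$
W_n:=q_{X_n}\mathbf 1\{X_n\in F,\ \tau_n-\tau_{n+1}>q_{X_n}\}.
$$

These variables are uniformly bounded, $W_n$ is $\mathcal F_{n+1}$-measurable, and $W_n\le\tau_n-\tau_{n+1}$. By Eq. (10),

$$
\mathbb E[W_n\mid\mathcal F_n]\ge\tfrac1{16}\,c_{X_n}\mathbf 1\{X_n\in F\}.
$$

The strong law for bounded martingale differences and the ergodic theorem for $X$ now give

$$
\liminf_{n\to\infty}\frac{|\tau_n|}n\ge\frac1{16}\sum_{k\in F}\pi_kc_k\qquad\text{almost surely}.
$$

The right side can be made arbitrarily large, so $|\tau_n|/n\to\infty$ almost surely.

Consequently $V_N:=\#\{n\ge0\mid\tau_n\ge-N\}$ is $o(N)$ almost surely. Since $V_N\le N+1$, also $\mathbb EV_N=o(N)$. Eq. (4) yields Eq. (9), and Lemma 4.1 completes the proof. $\square$

**Theorem 4.2.** *Let $S:=\sum_k\sqrt{\pi_k}$.*

(i) *For $\sum1/c_k\le1/2$, the following are equivalent:*

- *$c$ is safe;*
- *every $c$-regulated sequential iteration converges for all $x(0)\in\{0,1\}^{\mathbb K}$;*
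- *$\sum_k\pi_kc_k<\infty$.*

(ii) *If $S<\infty$, the bounds $c_k:=\lceil2S/\sqrt{\pi_k}\rceil$ satisfy $\sum1/c_k\le1/2$ and are safe.*

(iii) *If $S=\infty$, no $c$ with $\sum1/c_k\le1/2$ is safe. In particular, $2c$ is unsafe for every feasible $c$.*

**Proof.** Part (i) follows from Theorems 3.2 and 4.1 and Lemmas 2.1 and 2.2. The bounds in (ii) satisfy $\sum1/c_k\le1/2$ and $\sum\pi_kc_k\le2S^2+1$. Part (iii) follows from (i) and the Cauchy–Schwarz inequality

$$
S^2\le\Big(\sum_k\pi_kc_k\Big)\Big(\sum_k\frac1{c_k}\Big).\qquad\square\tag{11}
$$

## 5. Reversible matrices

Theorem 4.2 leaves room for two remedies: bounds $c_k$ so tight that the construction does not fit, or a carefully chosen order of the updates. We examine both for reversible matrices, that is, those with $\pi_it_{ik}=\pi_kt_{ki}$ for all $i,k$.

For finitely supported $f$ put

$$
\mathcal E(f):=\sum_i\pi_if_i\,((I-T)f)_i=\frac12\sum_{i,k}\pi_it_{ik}(f_i-f_k)^2.
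$$

**Lemma 5.1.** *Let $T$ be reversible and $l\in\mathbb K$. Let $p_{j-L},\ldots,p_{j-1}$ be arbitrary, and let $n_k$ count the occurrences of $k$ among them. Then the vector*

$$
f:=\sum_{j-L\le u<j,\ p_u=l}\Phi(j,u+1)e^l\tag{12}
$$

*has $f_k=0$ whenever $n_k=0$, and*

$$
\mathcal E(f)+\sum_{k:\,n_k>0}\frac{\pi_kf_k^2}{n_k}\le2\pi_lf_l\le2L.\tag{13}
$$

**Proof.** The vector $f$ is obtained from zero by applying the given $L$ sequential steps to the inconsistent system $g=Tg+e^l$. A step with index $k$ replaces $g$ by $g+\rho e^k$, where $\rho=(e^l-(I-T)g)_k$.

Put $H(g):=\mathcal E(g)-2\pi_lg_l$. By reversibility,

$$
H(g+\rho e^k)-H(g)=-2\pi_k\rho^2+\pi_k(1-t_{kk})\rho^2\le-\pi_k\rho^2.
$$

The $n_k$ increments of component $k$ add up to $f_k$, so their squares add up to at least $f_k^2/n_k$. Summing over all steps gives the first inequality. The second holds because each term in Eq. (12) is at most $e$. $\square$

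**Theorem 5.1.** *Let $T$ be reversible.*

(i) *A feasible $c$ is safe if and only if $\sum\pi_kc_k<\infty$. If the sum diverges, some $c$-regulated sequence collapses. Hence a safe $c$ exists if and only if $\sum\sqrt{\pi_k}<\infty$.*

(ii) *If $\sum\sqrt{\pi_k}=\infty$, no indexwise-regulated sequence satisfies Eq. (8), and every stationary random indexwise-regulated sequence collapses almost surely.*

**Proof.** **I.** *A deterministic estimate.* Consider a $c$-regulated sequence in one of two cases:

(a) $\sum\sqrt{\pi_k}=\infty$;

(b) $\sum\pi_kc_k=\infty$, and any $c_k$ consecutive terms contain $k$ at most twice.

Fix $i,l$. We show that

$$
\frac1N\sum_{n=1}^N\Phi(j,j-n)_{il}\longrightarrow0\qquad(N\to\infty),\tag{14}
$$

uniformly over those $j$ for which $p_{j-N-c_l},\ldots,p_{j-1}$ are defined.

Let $L:=N+c_l$ and take $f$ from Eq. (12). For $j-N\le r<j$, let $u<r$ be the last time with $p_u=l$. Then $u\ge r-c_l$. The product $\Phi(r,u+1)$ has no factor $M_l$, so $\Phi(r,u+1)e^l\ge e^l$. Therefore $\Phi(j,r)e^l\le\Phi(j,u+1)e^l$. Each $u$ arises from at most $c_l$ values of $r$, whence

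$$
\sum_{n=1}^N\Phi(j,j-n)_{il}\le c_lf_i.
$$

It remains to show $f_i=o(L)$. By Eq. (13), $\mathcal E(f)\le2L$. Summing differences along a fixed path from $k$ to $i$ in the graph of $T$ gives

$$
|f_k-f_i|\le B_k\sqrt L,\tag{15}
$$

where $B_k$ depends only on $T,i,k$. For a finite set $F$ and numbers $a_k>0$, Eq. (13) and Cauchy–Schwarz give

$$
\sum_{k\in F}a_kf_k\le\Big(2L\sum_{k\in F}\frac{a_k^2n_k}{\pi_k}\Big)^{1/2}.
$$

In case (a), take $a_k=\sqrt{\pi_k}$ and use $\sum n_k\le L$. In case (b), take $a_k=\pi_kc_k$ and use $n_k\le4L/c_k$, valid for $L\ge c_k$. With Eq. (15) we obtain, respectively,

$$
\frac{f_i}L\le\frac{\sqrt2}{\sum_{k\in F}\sqrt{\pi_k}}+O(L^{-1/2}),\qquad
\frac{f_i}L\le\Big(\frac8{\sum_{k\in F}\pi_kc_k}\Big)^{1/2}+O(L^{-1/2}).
$$

The implied constants do not depend on $j$. Letting first $L\to\infty$ and then $F\uparrow\mathbb K$ proves Eq. (14).

**II.** *Proof of (ii).* Eq. (14) with $i=l=o$ and $j=N+c_o$ excludes Eq. (8). For a stationary sequence, apply Eq. (14) with $j=0$ to each realization. Dominated convergence gives Eq. (9), and Lemma 4.1 applies.

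**III.** *Proof of (i).* Sufficiency is Theorem 3.2. Suppose that $\sum\pi_kc_k=\infty$, and take any $c$-regulated sequence.

For each $k$, put $u_0:=-1$ and let $u_{m+1}$ be the last occurrence of $k$ in $(u_m,u_m+c_k]$. Keep the occurrences $u_1,u_2,\ldots$ and replace the others by $*$. Since $u_{m+2}>u_m+c_k$, any $c_k$ consecutive terms now contain $k$ once or twice.

Let $\Omega$ be the set of two-sided sequences that have this property for every $k$. Regard $\mathbb K\cup\{*\}$ as the one-point compactification of $\mathbb K$. In the product topology the sets $\{p_j=k\}$, $k\in\mathbb K$, are open and closed, so $\Omega$ is compact. It is shift invariant, and it contains the limit points of the shifts of the thinned sequence.

By the Krylov–Bogolyubov theorem, a continuous self-map of a nonempty compact metric space has an invariant probability measure. So there is a stationary random sequence with values in $\Omega$. Case (b) of step I and Lemma 4.1 show that it collapses almost surely.

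The last assertion of (i) follows from Eq. (11) and Theorem 4.2(ii). $\square$

**Example 5.1.** Let $\mathbb K=\mathbb N$ and $T=e\pi^{\mathsf T}$ with $\pi_k=1/(k(k+1))$. This matrix is positive and reversible, and one synchronous step takes every bounded vector to a fixed point. Since $\sum\sqrt{\pi_k}=\infty$, no feasible $c$ is safe.

**Example 5.2.** The indexwise-regulated sequence given in Ref. [11, Section 2] is $1,2,1,3,1,2,1,4,\ldots$, with $c_k=2^k$. Consider a birth and death chain on $\mathbb N$ with $t_{11}>0$ and $\pi_k$ proportional to $\varrho^k$, where $0<\varrho<1$. The bounds $c_k=2^k$ are safe exactly when $\varrho<1/2$. The bounds $c_k=4k^2$ are safe for every $\varrho$.

**Remark 5.1.** Reversibility cannot be omitted from Theorem 5.1(ii). Take the states $o$ and $(m,h)$, where $m\ge1$ and $1\le h\le4^m$. From $o$ the chain moves to $(m,4^m)$ with probability $16^{-m}$, and otherwise stays. From $(m,h)$ it moves to $(m,h-1)$, with $(m,0):=o$. Then $\pi_{(m,h)}=16^{-m}\pi_o$, so $\sum\sqrt{\pi_k}=\infty$.

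In the sequence of Example 5.2, replace $1$ by $o$, and replace the successive occurrences of $m+1$ cyclically by $(m,1),\ldots,(m,4^m)$. Any $4\cdot8^m$ consecutive steps contain a complete cycle. For sequential paths from $o$, Eq. (5) therefore holds with $D=2+4\cdot8^m$ on the $m$th branch and $D=2$ on the loop, for every shift of the sequence. This $D$ has finite mean, so step I of the proof of Theorem 3.2 gives Eq. (8).

**Remark 5.2.** Assuming a stationary distribution loses nothing. If an irreducible stochastic $T$ has none, then $\sum_{n\le N}(T^n)_{il}=o(N)$. By Eq. (4), every stationary $c$-regulated sequence then satisfies Eq. (9). Step III above constructs such a sequence for every feasible $c$, so no feasible $c$ is safe.

## 6. Singular linear systems and the Frobenius vector problem

The reductions of Ref. [11, Theorem 5.2(i), (ii)] remain valid. Suppose that $(I-T)x=b$ has a solution $\xi$ for which the sums $(T\xi)_i$ converge absolutely. Subtracting $\xi$ turns the asynchronous iteration for $x=Tx+b$ into Eq. (1). Our convergence criteria therefore apply to consistent systems, for initial vectors with $x(0)-\xi$ bounded.

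Next, let $P$ be an irreducible stochastic matrix with $P_{oo}>0$, whose stationary distribution $\pi$ is sought by the updates

$$
z_i(j+1):=\sum_lz_l(s^l(j))P_{li},\qquad i=p_j.
$$

The substitution $z_i=\pi_ix_i$, $t_{il}=\pi_lP_{li}/\pi_i$ again gives Eq. (1), with the same $\pi$. Start from $z(0)=e^o$. Under the assumptions of Theorem 3.2, dominated convergence shows that $z(j)$ tends in $\ell^1$ to a positive multiple of $\pi$. For a collapsing sequence without delays, $\|z(j_m)\|_1\to0$ instead.

One might hope that normalization repairs this loss of mass. The following family shows that it need not.

For $\beta>1$ put $w_k:=k^{-\beta}/(2\zeta(\beta))$, so that $\sum_{k\ge1}w_k=1/2$. Let $T_\beta$ have the states $o,a_k,b_k$ ($k\ge1$) and the nonzero entries

$$
t_{oo}=\tfrac12,\qquad t_{oa_k}=w_k,\qquad t_{a_kb_k}=t_{b_ko}=1.
$$

Here $\pi_o=1/2$ and $\pi_{a_k}=\pi_{b_k}=w_k/2$. All entries in column $o$ of $T_\beta^2$ are at least $1/4$, so the synchronous iteration converges geometrically in the maximum norm. For $\beta>2$, Theorem 4.2(ii) provides safe bounds.

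**Theorem 6.1.** *Let $1<\beta<2$ and $\sum_i1/c_i\le1/8$. Then there is a $c$-regulated sequence for which the sequential iteration with matrix $T_\beta$ and $x(0)=e^o$ satisfies*

$$
\liminf_{j\to\infty}\frac{x_{a_1}(j)}{x_o(j)}=0.
$$

*In particular, there are no scalars $\lambda_j$ with $\lambda_jx(j)\to e$.*

**Proof.** Write $y(j):=x_o(j)$. For any sequence we have $0<y(j)\le1$, since an update reduces $y$ by at most a factor of two. Below, $C$ denotes constants depending only on $\beta$. The plan is to store a value in a rarely updated component, let $y$ decay exponentially, and then release the stored value.

**I.** *The even steps.* Let $q_i$ be the power of two in $(c_i/8,c_i/4]$, and take $r_i$ from Lemma 2.2. Put $p_j:=i$ for $j=2(r_i+mq_i)$, $m\ge1$, and leave the other even steps idle. The first such update of $i$ lies in $(c_i/4,c_i)$, and the later ones follow at distance $2q_i$. The sequence is thus $c$-regulated, however the odd steps are filled.

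Put $\bar c_k:=\min\{c_{a_k},c_{b_k}\}$ and

$$
A(L):=\{k\mid\bar c_k\le8L\},\qquad K(L):=|A(L)|+1.
$$

For $k\notin A(L)$, no even step up to time $2L$ updates $a_k$ or $b_k$. We have

$$
\sum_{L\ge1}\frac{|A(L)|}{L^2}\le\sum_k\frac{16}{\bar c_k}<\infty,
$$

whereas the sum of $1/(L\log L)$ over odd $L\ge3$ diverges. So there is an infinite set $\Lambda$ of odd integers along which

$$
K(L)\log L/L\to0.\tag{16}
$$

**II.** *One stage of odd steps.* Suppose that all steps before an odd time $J$ are fixed, and put $\eta:=y(J)$. Choose a large $L\in\Lambda$ and write $A=A(L)$, $K=K(L)$. We require that $A$ contain $1$ and every $k$ for which $a_k$ or $b_k$ was updated before step $J$. Let $\kappa\le K$ be the least positive integer outside $A$, and set

$$
p_J:=b_\kappa,\qquad p_L:=a_\kappa,\qquad p_{L+2}:=o.
$$

List $A$ as $k_1<\cdots<k_{K-1}$. The numbers $h_r:=r^{\beta/2}K^{1-\beta/2}$, $r<K$, satisfy $1\le h_r\le K$ and $\sum_r1/h_r\le C$. By Lemma 2.2 we can fill the odd steps strictly between $J$ and $L$ from a periodic pattern in which:

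- $o$ recurs every $4$ steps;
- $a_{k_r}$ and $b_{k_r}$ each recur every $g_r$ steps, where $g_r\le Ch_r$;
- the remaining odd steps are idle.

Put $G:=\max_rg_r\le CK$. Since $w_k$ decreases and $k_r\ge r$,

$$
\sum_{k\notin A}w_k\ge\sum_{k\ge K}w_k\ge\frac{K^{1-\beta}}C,\qquad\sum_rw_{k_r}g_r\le CK^{2-\beta}.\tag{17}
$$

**III.** *Decay.* Let $J_1:=J+2G+5$ and $J_1<j\le L$. For $k\notin A$, the component $a_k$ is not updated before step $L$ and is still zero. Tracing back the last updates of $o$, $a_{k_r}$ and $b_{k_r}$ gives

$$
y(j)=\tfrac12y(u)+\sum_rw_{k_r}y(u_r),\qquad j-4\le u<j,\quad j-4-2g_r\le u_r<j.\tag{18}
$$

Put $\vartheta:=\varepsilon/K$, where $\varepsilon>0$ is small and depends only on $\beta$. Then $\vartheta(4+2G)\le1$. Using $\exp t\le1+2t$ on $[0,1]$ and Eq. (17), we get

$$
\tfrac12\exp(4\vartheta)+\sum_rw_{k_r}\exp\big(\vartheta(4+2g_r)\big)
\le1-\sum_{k\notin A}w_k+2\vartheta\Big(4+2\sum_rw_{k_r}g_r\Big)\le1.
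$$

The inequality $y(j)\le\exp(-\vartheta(j-J_1))$ is trivial for $j\le J_1$. By Eq. (18) and induction, it holds for all $j\le L$.

**IV.** *Release.* By Eq. (16) we may assume $J_1+2G\le L/2$ and $K\le L$. Tracing back the last updates of $a_1$ and $b_1$ shows that $x_{a_1}(L+3)=y(u)$ for some $u\in[L-2G,L]$. Hence

$$
x_{a_1}(L+3)\le\exp\big(-\varepsilon L/(2K)\big).
$$

On the other hand, step $J$ stores $\eta$ in $b_\kappa$, step $L$ copies it to $a_\kappa$, and step $L+2$ reads it. No other step of the stage touches these two components. Thus $y(L+3)\ge w_\kappa\eta\ge w_L\eta$, and

$$
\frac{x_{a_1}(L+3)}{y(L+3)}\le\frac{2\zeta(\beta)}{\eta}\,L^\beta\exp\Big(-\frac{\varepsilon L}{2K}\Big).
$$

By Eq. (16), the right side tends to zero along $\Lambda$. Begin with $J=1$. In the $m$th stage choose $L$ so that the ratio is below $1/m$, and begin the next stage at $J=L+4$. $\square$

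We close with the questions that these results leave open.

**Tight bounds:** For nonreversible matrices we have not decided whether $\sum\pi_kc_k<\infty$ is necessary when $1/2<\sum1/c_k\le1$.

**Single sequences:** Theorem 5.1(ii) excludes stationary rules, and positivity that is uniform in the starting time. It does not assert that every individual indexwise-regulated sequence fails from time zero.

**Normalization:** Theorem 6.1 concerns one family of matrices and leaves out $\beta=2$. We have no exact criterion for the convergence of the normalized iterates.

## References

[1] M.H. Ammar, J.W. Wong, The design of teletext broadcast cycles, Performance Evaluation 5 (1985) 235–242.

[2] K. Avrachenkov, L. Gregoris, N. Litvak, Computing stationary distribution via Dirichlet-energy minimization by coordinate descent, arXiv:2603.06391.

[3] D.P. Bertsekas, J.N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice-Hall, Englewood Cliffs, NJ, 1989.

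[4] D. Elboim, Y. Peres, R. Peretz, The asynchronous DeGroot dynamics, arXiv:2209.05764.

[5] P. Erdős, W. Feller, H. Pollard, A property of power series with positive coefficients, Bull. Amer. Math. Soc. 55 (1949) 201–204.

[6] L. Florescu, Y. Peres, M.Z. Rácz, Optimal control for diffusions on graphs, SIAM J. Discrete Math. 32 (2018).

[7] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, D. Varvel, The pinwheel: a real-time scheduling problem, in: Proc. 22nd Hawaii International Conference on System Sciences, 1989, pp. 693–702.

[8] S. Lepsveridze, E. Mossel, Sharp threshold for the convergence of nonstationary averaging, arXiv:2603.16678.

[9] B. Lubachevsky, D. Mitra, A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius, J. ACM 33 (1986) 130–150.

[10] J.R. Norris, Markov Chains, Cambridge University Press, Cambridge, 1997.

[11] M. Pott, On the convergence of asynchronous iteration methods for nonlinear paracontractions and consistent linear systems, Linear Algebra Appl. 283 (1998) 1–33.

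[12] I. Schur, Über lineare Transformationen in der Theorie der unendlichen Reihen, J. Reine Angew. Math. 151 (1921) 79–111.

[13] H. Thorisson, Coupling, Stationarity, and Regeneration, Springer, New York, 2000.
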